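# SOFT MARGIN SVM BY LINEAR ELECTRIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hirai, Murota and Rikitoku showed that the support vector machine (SVM) with an electric network kernel is solved by a network containing diodes, and by a linear network in the hard margin case. We describe the solution by linear networks for all values of the penalty parameters, and determine how many such networks occur. Suppose there are $m$ training data, $m_+$ positive and $m_-$ negative. With one penalty parameter, the worst-case number is exactly $2\min\{m_+,m_-\}$. With one parameter for each class, it is $\Theta(m^2)$ along a line in the parameter plane. Over the whole plane it is $m^{\Theta(\log m)}$ for trees and $\Theta(2^m)$ for general graphs.

**Key words:** *support vector machine, electric network kernel, regularization path, tree metric, parametric linear complementarity problem*

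**Mathematics Subject Classification:** *90C31, 90C33, 68T05*

## 1 Introduction

A soft margin support vector machine (SVM) depends on a penalty parameter, and its solution is a piecewise affine function of this parameter. Hastie, Rosset, Tibshirani and Zhu [9] observed in experiments that the number of pieces is a small multiple of the size of the smaller class. Gärtner, Jaggi and Maria [7] showed that it can nevertheless be $\Omega(2^{m/2})$ for $m$ training data. When the two kinds of error have different costs, each class receives its own penalty. Bach, Heckerman and Horvitz [3] follow the solution along lines in the resulting parameter plane, and Wesierski [17] explores the whole plane for the linear kernel.

For data on the vertices of a graph, Hirai, Murota and Rikitoku [10] introduced the *electric network kernel*. Their main theorem [10, Theorem 3.6] identifies the SVM solution with the current in a nonlinear network, in which diodes restrict the sources. For the hard margin they showed that the diodes can be removed [10, Proposition 3.7]. These results do not tell how the diodes switch as the penalty varies.

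In this paper we strengthen that correspondence. For every choice of the penalties, the solution is the current in a *linear* network, in which each training vertex is either a voltage source or a current source. Our main theorem gives matching upper and lower bounds on the number of these networks. For the SVM of [10] they form a chain of at most $2\min\{m_+,m_-\}$ members, where $m_\pm$ are the class sizes. Thus the observation of [9] is a theorem for this kernel, with optimal constant 2. For two penalties the worst case is quadratic on lines, quasi-polynomial on the plane for trees, and exponential on the plane in general.

The closest earlier results are Cottle's monotonicity theorem for parametric complementarity problems with M-matrices [5] and the boundary lemma of Tibshirani and Taylor [16]. The chain property for one penalty is essentially an instance of the latter, and by itself gives the bound $m+1$. To our knowledge, the exact bound and the three bounds for two penalties are new. The exponential bound has an analogue for two-parameter minimum cuts, due to Allman, Lo and McCormick [1].

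Section 2 recalls the SVM on an electric network. Section 3 states the main theorem and proves the parts about one-dimensional families of penalties. Sections 4 and 5 treat the whole parameter plane, for trees and for general graphs respectively.

## 2 Support Vector Machines on Electric Networks

Let $(V,E,r)$ be a finite connected graph with resistances $r:E\to\mathbf R_{>0}$. We call $1/r(e)$ the *conductance* of $e$. The node admittance matrix $L$ acts by
$$(Lf)_v=\sum_{w:\,vw\in E}\frac{f_v-f_w}{r(vw)} .$$
With $D$ the effective resistance and $x_0$ a fixed vertex, the electric network kernel is
$$K(x,y)=\{D(x,x_0)+D(y,x_0)-D(x,y)\}/2.$$

The training set is a set $X\subseteq V$ of $m$ vertices with labels $\eta_i\in\{\pm1\}$. The two classes $X_\pm$ have sizes $m_\pm\ge1$. For $C=(C_+,C_-)\in\mathbf R^2_{>0}$, put $c_i=C_\pm$ for $i\in X_\pm$, and consider
$$\begin{aligned}[\mathrm{SVM}]:\ \min_{u\in\mathbf R^X}\quad&\frac12\sum_{i,j\in X}u_iu_jK(i,j)-\sum_{i\in X}\eta_iu_i\\ \text{s.t.}\quad&\sum_{i\in X}u_i=0,\qquad 0\le\eta_iu_i\le c_i\quad(i\in X).\end{aligned}$$
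We extend $u$ by zero to $V$. By [10, Proposition 3.2], on the hyperplane $\sum_v u_v=0$ the form $u^\top Ku$ is positive definite and $LKu=u$. Hence the optimal solution $u(C)$ is unique.

A *decision function* is $f=Ku(C)+b\mathbf 1$, where $b$ is a Lagrange multiplier of the equality constraint. A function has the form $Ku+b\mathbf 1$ if and only if $Lf=u$. The Karush–Kuhn–Tucker conditions therefore take the following form. For $C_+=C_-$ this is the correspondence of [10, Theorem 3.6].

**Theorem 2.1.** *A function $f:V\to\mathbf R$ is a decision function if and only if $u=Lf$ vanishes outside $X$ and, for all $i\in X$,*
$$0\le\eta_iu_i\le c_i,\qquad \eta_iu_i>0\Rightarrow\eta_if_i\le1,\qquad \eta_iu_i<c_i\Rightarrow\eta_if_i\ge1.\tag{2.1}$$
*In this case $u=u(C)$.*

We use the maximum principle for $h:V\to\mathbf R$ in two forms.

- **(M1)** If $h$ attains its maximum at $v$, then $(Lh)_v\ge0$.
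- **(M2)** If $(Lh)_v\le0$ whenever $h_v>0$, then $h$ is constant or $h\le0$.

The first is immediate. In the second, every neighbor of a positive maximum point is again a maximum point, and the graph is connected.

## 3 Linear Networks and Their Properties

### 3.1 Main Theorem

For $f:V\to\mathbf R$ and $i\in X$, write
$$s_i=1-\eta_if_i,\qquad z_i=c_i-\eta_i(Lf)_i .$$

**Lemma 3.1.** *A function $f$ is a decision function if and only if*
$$(Lf)_v=0\quad(v\notin X),\qquad s_i\ge0,\ \ z_i\ge0,\ \ s_iz_i=0\quad(i\in X).\tag{3.1}$$
*In this case $-1\le f\le1$.*

*Proof.* Suppose that $f$ satisfies the conditions of Theorem 2.1 or (3.1), and let $f_v>1$. If $v\in X_-$, both systems give $(Lf)_v=-C_-$. The case $v\in X_+$ is excluded by (3.1), and gives $(Lf)_v=0$ under (2.1). By (M2) for $f-1$, either $f\le1$ or $f$ is a constant greater than 1. The latter contradicts $Lf=-C_-$ on $X_-$. Symmetrically, $f\ge-1$.

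Given these bounds, (2.1) implies (3.1). For the converse, only $\eta_i(Lf)_i\ge0$ remains to be checked. If $s_i>0$, this quantity equals $c_i$. If $s_i=0$, apply (M1) to $\eta_if$. □

The *state* at $C$ is the set of bounded support vectors,
$$B(C)=\{i\in X\mid\eta_iu_i(C)=c_i\}.$$
For $\Gamma\subseteq\mathbf R^2_{>0}$, let $\nu(\Gamma)$ be the number of distinct states $B(C)$ with $C\in\Gamma$.

For $S\subseteq X$, let $\mathcal N_S$ be the linear network with a current source $\eta_ic_i$ at each $i\in S$ and a voltage source $\eta_i$ at each $i\in X\setminus S$. Its equations are
$$(Lf)_v=0\quad(v\notin X),\qquad z_i=0\quad(i\in S),\qquad s_i=0\quad(i\in X\setminus S).\tag{3.2}$$
For $S\ne X$ they have a unique solution, since proper principal submatrices of $L$ are nonsingular. The hard margin network of [10] is $\mathcal N_\emptyset$.

**Theorem 3.2.** *For every $C$, the solution $u(C)$ is the current supplied by the sources of $\mathcal N_{B(C)}$, and every decision function is a potential of this network. Each set $\{C\mid B(C)=S\}$ is convex, and $u$ is affine on it. The number of states is as follows.*

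*(i) On the diagonal $\Delta=\{C_+=C_-\}$, the state shrinks as the penalty grows, and*
$$\nu(\Delta)\le2\min\{m_+,m_-\}.$$
*For all $m_+,m_-\ge1$, some star attains equality.*

*(ii) If $\Lambda$ is the intersection of a line with $\mathbf R^2_{>0}$, then $\nu(\Lambda)\le6m_+m_-$. The maximum of $\nu(\Lambda)$ over all lines and all instances with $m$ training vertices is $\Theta(m^2)$.*

*(iii) The maximum of $\nu(\mathbf R^2_{>0})$ over instances on trees with $m$ training vertices is $m^{\Theta(\log m)}$.*

*(iv) For $m\ge3$, the maximum of $\nu(\mathbf R^2_{>0})$ over all instances with $m$ training vertices lies between $2^{m-2}$ and $2^m$.*

The first sentence follows from Lemma 3.1. So does the second, because a convex combination of solutions of (3.1) with state $S$ is again a solution with state $S$. Parts (i)–(iv) are proved in Subsection 3.2, Subsection 3.3, Section 4 and Section 5, respectively.

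For the lower bounds, call $S\ne X$ *strict at $C$* if the solution of (3.2) has $s_i>0$ on $S$ and $z_i>0$ on $X\setminus S$. Then $B(C)=S$ by Lemma 3.1, and no other $\mathcal N_{S'}$ has the decision function as a potential.

**Remark 3.3.** Any finite list of strict states survives if further training vertices are attached as leaves by sufficiently small conductances. Indeed, make the new vertices voltage sources. As their conductances tend to zero, their currents tend to zero and the other potentials tend to their old values.

### 3.2 One Penalty Parameter

**Lemma 3.4.** *If $C_+\le C'_+$ and $C_+/C_-\le C'_+/C'_-$, then $B(C')\cap X_+\subseteq B(C)\cap X_+$. The same holds with the two classes exchanged.*

*Proof.* Take decision functions $f,f'$ at $C,C'$, and put
$$g=\frac{1-f}{C_+},\quad g'=\frac{1-f'}{C'_+},\quad w=\frac{u(C)}{C_+},\quad w'=\frac{u(C')}{C'_+},\quad h=g'-g .$$
Then $g,g'\ge0$ and $Lh=w-w'$. Let $h_v>0$. If $v\in X_+$, then $g'_v>0$, so $w'_v=1\ge w_v$. If $v\in X_-$, then $g_v<g'_v\le2/C'_+\le2/C_+$, so $f_v>-1$ and
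$$w_v=-C_-/C_+\le-C'_-/C'_+\le w'_v .$$
By (M2), $h$ is constant or $h\le0$.

Now let $i\in X_+\setminus B(C)$. Then $g_i=0$ and $h_i\ge0$, so in both cases $i$ is a maximum point of $h$. By (M1), $w'_i\le w_i<1$, that is, $i\notin B(C')$. □

*Proof of Theorem 3.2 (i).* By symmetry let $k=m_-\le m_+$, and write $C=(c,c)$. By Lemma 3.4 the states on $\Delta$ form a decreasing chain.

If $B(C)\not\supseteq X_-$, the total current leaving through $X_-$ is less than $kc$. The currents on $X_+$ are nonnegative, so at most $k-1$ positive vertices belong to $B(C)$. Thus $|B(C)|\le2k-2$, and the chain has at most $2k-1$ such members.

If $B(C)\supseteq X_-$ and $f$ is a decision function at $C$, then for $0<\lambda<1$ the function $1-\lambda(1-f)$ satisfies (3.1) at $\lambda C$, with the same state. Hence at most one member of the chain contains $X_-$, and $\nu(\Delta)\le2k$.

Such a member always exists. For small $c$ we have $\max f-\min f<2$, so $B(C)$ contains $X_+$ or $X_-$. The former implies the latter, as $m_+\ge m_-$. By Remark 3.3, it now suffices to find a star with $m_+=m_-=k$ that has $2k-1$ strict states not containing $X_-$.

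Join an unlabeled center to positive leaves by resistances $4^i$ and to negative leaves by resistances $2^i$, for $i=1,\dots,k$. For $0<\tau<k$, define $y,y'>0$ by
$$\sum_{i=1}^k\min\{1,y/4^i\}=\sum_{i=1}^k\min\{1,y'/2^i\}=\tau .$$
Put $c=2/(y+y')$, and give the center the potential $1-cy=-1+cy'$. The leaf currents $c\min\{1,y/4^i\}$ and $-c\min\{1,y'/2^i\}$ then give a solution of (3.1). The $i$th positive leaf and the $i$th negative leaf enter the state at
$$\tau=i+\sum_{l=1}^{k-i}4^{-l}\qquad\text{and}\qquad\tau=i+\sum_{l=1}^{k-i}2^{-l},$$
respectively. For $i<k$, the fractional parts lie in $[1/4,1/3)$ and $[1/2,1)$. These $2k-2$ values are therefore distinct. They cut $(0,k)$ into $2k-1$ intervals, which give the required strict states. □

**Remark 3.5.** On $\Delta$, division by $c$ turns (3.1) into the optimality condition for minimizing $\frac12p^\top Lp-\sum_{i\in X}\eta_ip_i$ under the bounds $\eta_ip_i\le1/c$. This is the link with the boundary lemma of [16], which says that for a diagonally dominant Hessian a coordinate stays on the boundary of a shrinking box once it has reached it. Lemma 3.4 also allows the ratio of the penalties to change.

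### 3.3 Lines in the Parameter Plane

Along a general line, only one class need behave monotonically. For the other class we use the following lemma. It adapts the convexity of least solutions of complementarity problems with M-matrices (see [6]).

**Lemma 3.6.** *Let $C$ lie on the segment between $C^0$ and $C^1$, and suppose that the three states have the same intersection with $X_+$. Then $B(C)\subseteq B(C^0)\cup B(C^1)$.*

*Proof.* Let $f$ be a decision function at $C$. Let $\bar f$ be the convex combination of decision functions at $C^0,C^1$ with the weights that give $C$, and put $h=f-\bar f$. Every $i\in X_+$ has $h_i=0$ or $(Lh)_i=0$. If $j\in X_-$ and $h_j>0$, then $f_j>-1$, so $(Lf)_j=-C_-\le(L\bar f)_j$. By (M2), $h$ is constant or $h\le0$.

Let $j\in X_-$ lie outside $B(C^0)\cup B(C^1)$. Then $\bar f_j=-1$, so $h_j\ge0$ and $j$ is a maximum point of $h$. By (M1), $(Lf)_j\ge(L\bar f)_j>-C_-$. □

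*Proof of Theorem 3.2 (ii).* The ratio $C_+/C_-$ is monotone on $\Lambda$. Orient $\Lambda$ so that it is nondecreasing. If $C_+$ is nondecreasing, Lemma 3.4 applies to $X_+$. Otherwise both penalties decrease, and the lemma applies to $X_-$ in the reverse direction.

By symmetry, assume that $B(C)\cap X_+$ is monotone. Then $\Lambda$ splits into at most $m_++1$ intervals on which this set is constant. Within each of them, Lemma 3.6 shows that a given $j\in X_-$ is outside the state on a subinterval, so its membership changes at most twice. Hence
$$\nu(\Lambda)\le(m_++1)(2m_-+1)\le6m_+m_- .$$

For the lower bound we construct $(2k+1)(k+1)$ strict states on a line, using $9k$ training vertices. This suffices by Remark 3.3.

Choose $2=\theta_0<\theta_1<\dots<\theta_{2k+1}=3$. Let $W$ be the piecewise affine interpolation of the values $W(\theta_l)=(-1)^{l+1}$. For $1\le l\le2k$, put
$$\phi_l(\theta)=\begin{cases}\min\{1,\ 2\theta/\theta_l-1\}&(l\text{ odd}),\\ \max\{-1,\ 1-2(\theta+1)/(\theta_l+1)\}&(l\text{ even}).\end{cases}$$
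The slope of $\phi_l$ changes only at $\theta_l$, and in the same direction as that of $W$. So there are $w_l>0$ and $\alpha,\beta\in\mathbf R$ with
$$\sum_lw_l(1+\phi_l(\theta))=W(\theta)-\alpha-\beta\theta\qquad(2\le\theta\le3).\tag{3.3}$$
Take distinct $t_1,\dots,t_k\in(-1,1)$ and a small $\varepsilon>0$. The network is built as follows.

- For $1\le l\le2k$ there is a *driver* $l$, positive for odd $l$ and negative for even $l$. It has two leaves of the opposite label, called *anchors*. Each is attached by conductance $\theta_l/4$ for odd $l$, and $(\theta_l+1)/4$ for even $l$.
- For $1\le j\le k$ there is a negative *probe* $j$ with two positive leaves. One is a *feeder*, attached by conductance 2. The other is an anchor, attached by conductance $(1+\varepsilon(\alpha-t_j))/2$.
- Each probe is joined to each driver $l$ by conductance $\varepsilon w_l$.

Consider the line $C_+=\theta$, $C_-=\theta+1-\varepsilon\beta\theta$. Fix $\theta\in(2,3)$ with $\theta\ne\theta_l$ and $W(\theta)\ne t_j$ for all $l,j$. Let $S$ consist of the feeders, the drivers with $\theta<\theta_l$, and the probes with $W(\theta)>t_j$. We show that $S$ is strict for small $\varepsilon$.

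At $\varepsilon=0$ every component contains an anchor, which is a voltage source. So (3.2) is nonsingular, and its solution is smooth in $\varepsilon$ near 0. At $\varepsilon=0$, driver $l$ has potential $\phi_l(\theta)$. It has $s_l>0$ if it is in $S$, and $z_l=\theta-\theta_l>0$ otherwise. Each feeder has potential $-1+\theta/2<1$. Each anchor carries a current of magnitude less than 2, which is below both penalties. These strict inequalities persist for small $\varepsilon$.

Each probe has $s_j=z_j=0$ at $\varepsilon=0$. Kirchhoff's law at probe $j$ gives
$$C_--z_j=\theta+1+\varepsilon(\alpha-t_j)-\frac{s_j}2+\varepsilon\sum_lw_l(1+\phi_l(\theta))+O(\varepsilon^2).$$
By (3.3),
$$\frac{s_j}2-z_j=\varepsilon(W(\theta)-t_j)+O(\varepsilon^2).$$
If $j\in S$, then $z_j=0$ and hence $s_j>0$. Otherwise $s_j=0$ and hence $z_j>0$. Thus $S$ is strict.

Each of the $2k+1$ intervals $(\theta_l,\theta_{l+1})$ has its own set of drivers in $S$, and yields $k+1$ sets of probes. A single small $\varepsilon$ serves for these finitely many states. □

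## 4 SVM on Trees

In this section we prove Theorem 3.2 (iii). The same order of growth is known for parametric shortest paths, by Gusfield [8] and Carstensen [4].

### 4.1 Upper Bound

Deleting an unlabeled leaf does not change the states, and neither does merging two resistors in series at an unlabeled vertex of degree 2. So we may assume that the tree has fewer than $2m$ edges.

A vertex of a subtree $H$ is a *boundary vertex* if it meets an edge outside $H$, and an *inner vertex* otherwise. A *cluster* is a subtree with at least one edge and at most two boundary vertices. By [2, Theorem 1], a tree with $n$ edges has a *top tree* of height $O(\log n)$. This is a binary hierarchy of clusters with the whole tree at the root and the single edges at the leaves, in which each other cluster is the union of its two children, and the children share exactly one vertex. Fix a top tree. It has fewer than $4m$ clusters.

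Let $X_H$ be the set of inner training vertices of a cluster $H$. A *local solution* is a function on the vertices of $H$ that satisfies (3.1) at all inner vertices. Its *local state* is $\{i\in X_H\mid z_i=0\}$. Let $\mathcal F_H(C)$ be the family of local states at $C$ other than $X$.

**Lemma 4.1.** $|\mathcal F_H(C)|\le m^2$.

*Proof.* Encode a local state $S$ by the set $U$ consisting of the negative vertices in $S$ and the positive vertices in $X_H\setminus S$. Let $f,f'$ be local solutions at $C$ with codes $U,U'$, and put $h=f-f'$. From (3.1) we read off
$$h_v>0\ \Rightarrow\ (Lh)_v\le0\quad(v\text{ inner}),\qquad\quad i\in U\setminus U'\ \Rightarrow\ h_i\ge0,\ (Lh)_i<0 .$$
Thus $i\in U\setminus U'$ has a neighbor with a larger value of $h$. If that neighbor is inner, it has $Lh\le0$ and a smaller neighbor, so it also has a larger one. Continuing, we obtain a path from $i$ to a boundary vertex on which $h$ is nonnegative and strictly increasing. Symmetrically, from each vertex of $U'\setminus U$ there is a path to a boundary vertex on which $h$ is nonpositive and strictly decreasing. Paths of the two kinds are vertex-disjoint.

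Suppose that the codes *shatter* a set of three vertices, that is, cut out all eight of its subsets. Disjointness forces $H$ to have two boundary vertices $a,b$. Name the three vertices $i_1,i_2,i_3$ so that their nearest points on the path from $a$ to $b$ occur in this order, with ties allowed. Choose $U,U'$ cutting out $\{i_1,i_3\}$ and $\{i_2\}$.

If the path from $i_2$ ends at $b$, the path from $i_3$ ends at $a$. Both then pass through the point of the $a$–$b$ path nearest to $i_2$, a contradiction. If the path from $i_2$ ends at $a$, use $i_1$ in the same way.

By Sauer's lemma [15], a family of subsets of an $m$-set that shatters no three elements has at most $1+m+\binom m2\le m^2$ members. □

**Lemma 4.2.** *For $S\subseteq X_H$ with $S\ne X$, the set $\{C\mid S\in\mathcal F_H(C)\}$ is cut out of $\mathbf R^2_{>0}$ by at most $m^4$ affine inequalities, strict or weak.*

*Proof.* The equations (3.2) at the inner vertices determine $f$ as an affine function of $C$ and the boundary potentials. Here we use $S\ne X$ when $H$ has no boundary. The remaining conditions are $s_i\ge0$ on $S$ and $z_i>0$ on $X_H\setminus S$, at most $m$ inequalities in all. Eliminate the at most two boundary potentials by the Fourier–Motzkin method. Each elimination at most squares the number of inequalities. □

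*Proof of the upper bound in (iii).* We count sign patterns level by level, as in the analysis of parallel algorithms with few parameters [13]. Let $\Phi_\ell(C)$ be the list of the families $\mathcal F_H(C)$ for all clusters of height at most $\ell$, and let $\Phi_{-1}$ be the empty list.

Fix a value of $\Phi_{\ell-1}$, and let $H$ have height $\ell$. If $\ell=0$, then $X_H$ has at most four subsets. Otherwise let $H_1,H_2$ be the children of $H$ and $v$ their common vertex. Local solutions on $H$ restrict to local solutions on the children, and $X_H\subseteq X_{H_1}\cup X_{H_2}\cup\{v\}$. By Lemma 4.1, the members of $\mathcal F_H(C)$ lie in a fixed list of at most $2m^4$ candidates.

By Lemma 4.2, $\Phi_\ell(C)$ is now determined by the signs of at most $4m\cdot2m^4\cdot m^4$ fixed affine functions of $C$. In the plane these have $O(m^{18})$ sign patterns. Each level thus multiplies the number of values of $\Phi$ by $O(m^{18})$, and there are $O(\log m)$ levels. For the whole tree, $\mathcal F_H(C)$ is $\{B(C)\}$ if $B(C)\ne X$ and is empty otherwise, so it determines $B(C)$. □

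### 4.2 An Auxiliary Circuit

For the lower bound we first construct a circuit with many regimes, and then realize it by an SVM. Fix $d\ge1$, and put
$$k=2^d+2,\qquad\gamma=2k-2^{-d}.$$

A *planted tree* is a rooted tree whose root, called its *top*, has one child. For planted trees $R,R'$, form $\langle R,R'\rangle$ by identifying their tops and joining the resulting vertex to a new top.

Let $P_0$ and $Q_0$ be single edges. Their lower ends are called *bottom vertices* of the *first* and *second kind*, respectively. Let both $P_{\ell+1}$ and $Q_{\ell+1}$ have the shape $\langle P_\ell,Q_\ell\rangle$. Let $T$ be obtained by identifying the tops of $P_d$ and $Q_d$ into a root $o$. It has $2^d$ bottom vertices of each kind. All its edges have resistance $\rho$.

Let a current $k$ enter $T$ at each bottom vertex, let $\gamma$ leave at each bottom vertex of the second kind, and let the remaining unit current leave at $o$. Let $g$ be the resulting potential with $g_o=0$. It is proportional to $\rho$, so we can fix $\rho>0$ with
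$$|g|<1/2,\qquad\rho\gamma<1/2 .\tag{4.1}$$
For a bottom vertex $v$, put $r_v=1-g_v>0$. By the symmetry of $T$, this number depends only on the kind of $v$.

In the *auxiliary circuit*, each bottom vertex $v$ has $k$ real *thresholds* $t_{v1},\dots,t_{vk}$. At potential $y$ it draws the current
$$\psi_v(y)=\sum_{i=1}^k\frac{\max\{0,y-t_{vi}\}}{r_{vi}}+\begin{cases}0&(\text{first kind}),\\ \theta&(\text{second kind}),\end{cases}\tag{4.2}$$
where $\theta\in\mathbf R$ is a parameter. In this subsection $r_{vi}=r_v$.

Hold the top of a planted tree $R$ at potential $\varphi$, and let $J_R(\varphi,\theta)$ be the current entering there. The following facts hold.

- The potentials and $J_R$ are uniquely determined, and are continuous in $\varphi$, $\theta$, the $t_{vi}$ and the $r_{vi}>0$.
- $J_R$ is nondecreasing in $\varphi$.
- Each potential, as a function of $\varphi$, is an increasing bijection of $\mathbf R$.

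They follow by induction. At potential $y$, the child of the top passes on a current $I(y)$ that is continuous and nondecreasing. The equation $\varphi=y+\rho I(y)$ therefore defines $y$ as an increasing homeomorphism of $\varphi$, depending continuously on the other data.

**Lemma 4.3.** *Let planted trees $R^+,R^-$ differ only in the thresholds at one bottom vertex $v$, where they have the functions $\psi^+,\psi^-$. For any $(\varphi,\theta)$, the difference $J_{R^+}-J_{R^-}$ has the sign of $(\psi^+-\psi^-)(y^+_v)$, where $y^\pm$ is the potential in $R^\pm$.*

*Proof.* Suppose $J_{R^+}>J_{R^-}$, and walk from the top to $v$. Assume that $y^+\le y^-$ at the present vertex and that the next edge carries more current in $R^+$, as is true at the top. Then $y^+<y^-$ at the next vertex. The side branch there draws no more current in $R^+$ than in $R^-$, so the current passed on is again larger in $R^+$. At $v$ we obtain
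$$\psi^+(y_v^+)>\psi^-(y_v^-)\ge\psi^-(y^+_v).$$
If $J_{R^+}<J_{R^-}$, all inequalities are reversed. If $J_{R^+}=J_{R^-}$, they all become equalities. □

In each of $P_\ell,Q_\ell$ we shall *mark* one bottom vertex whose thresholds are all zero. Let $p_\ell(\theta)$ and $q_\ell(\theta)$ be the top potentials at which the respective marked vertices have potential zero. These are continuous functions. We say that a function *alternates $n$ times* if it takes nonzero values of alternating signs at some points $\theta_0<\dots<\theta_n$.

**Lemma 4.4.** *Thresholds and marks can be chosen so that $p_\ell-q_\ell$ alternates $(k-1)^\ell$ times, for $0\le\ell\le d$.*

*Proof.* For $\ell=0$ we have $p_0=0$ and $q_0=\rho\theta$. Suppose that $p_\ell-q_\ell$ alternates at $\theta_0<\dots<\theta_n$, and let $v$ be the mark of $P_\ell$. Recall that $k$ is even. Obtain $P^+$ and $P^-$ from $P_\ell$ by replacing the thresholds at $v$ with
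$$\delta\,(0,3,3,7,7,\dots,2k-5,2k-5,2k-1)\quad\text{and}\quad\delta\,(1,1,5,5,\dots,2k-3,2k-3),$$
respectively, where $\delta>0$. Then
$$(\psi^+-\psi^-)((2j-1)\delta)=(-1)^{j-1}\delta/r_v\qquad(j=1,\dots,k).\tag{4.3}$$

Let $y(\theta)$ be the potential of $v$ in $P^+$ when the top is held at $q_\ell(\theta)$. For $\delta=0$ it has the sign of $q_\ell-p_\ell$. Hence for small $\delta>0$ the values $y(\theta_i)$ are alternately below $0$ and above $2k\delta$. By (4.3) and continuity, $(\psi^+-\psi^-)(y(\theta))$ alternates $k-1$ times inside each interval $(\theta_{i-1},\theta_i)$, and so $n(k-1)$ times in all.

Put $P_{\ell+1}=\langle P^+,Q_\ell\rangle$ and $Q_{\ell+1}=\langle P^-,Q_\ell\rangle$, each with the mark of its copy of $Q_\ell$. In both trees, the mark has potential zero exactly when the child of the top has potential $q_\ell(\theta)$. Therefore
$$p_{\ell+1}(\theta)-q_{\ell+1}(\theta)=\rho\,(J_{P^+}-J_{P^-})(q_\ell(\theta),\theta),$$
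and Lemma 4.3 completes the induction. □

Give $T$ these thresholds, hold $o$ at potential $\varphi$, and let $y$ be the potential. Call $(\varphi,\theta)$ *regular* if $y_v\ne t_{vi}$ for all $v,i$. Its *pattern* is then $\{(v,i)\mid y_v<t_{vi}\}$.

**Lemma 4.5.** *There are at least $2^{d^2-1}$ patterns.*

*Proof.* For a fixed pattern, the circuit equations are linear and nonsingular. The points with that pattern therefore form a convex set, and all potentials are affine on its closure $Z$. Regular points are dense, since potentials increase strictly with $\varphi$. So these closures cover the plane.

Let $p_d-q_d$ alternate at $\theta_0<\dots<\theta_n$, where $n=(k-1)^d\ge2^{d^2}$. At the points $(q_d(\theta_i),\theta_i)$, the potential of the mark of $P_d$ alternates in sign. The graph of $q_d$ is the zero set of the potential of the mark of $Q_d$. Hence it meets $Z$ in a convex set, which is a straight, connected piece of the graph. An affine function cannot alternate twice on such a piece. So each $Z$ contains at most two of the $n+1$ points. □

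### 4.3 Lower Bound

*Proof of the lower bound in (iii).* Leave the vertices of $T$ unlabeled. For a small $\varepsilon>0$, attach the following leaves:

- to each bottom vertex $v$, positive leaves $(v,i)$, $1\le i\le k$, by resistances $r_{vi}=r_v-\varepsilon t_{vi}$;
- to each bottom vertex of the second kind, a negative leaf, called a *drain*, by resistance $\rho$;
- to $o$, a negative leaf, called the *anchor*, by resistance 1.

This tree has $2^{d+1}k+2^d+1\le8\cdot4^d$ training vertices.

Fix a regular point $(\varphi,\theta)$ for each pattern. Let $y$ be the potential of the auxiliary circuit with the new values $r_{vi}$ in (4.2), and let $J$ be the current entering at $o$. Both converge as $\varepsilon\to0$, so the point keeps its pattern for small $\varepsilon$. Put
$$C_+=\frac2{2-\varepsilon(\varphi+J)},\qquad C_-=(\gamma+\varepsilon\theta)C_+,\qquad f=1+C_+(g+\varepsilon y-1)\ \text{ on }T.$$
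Since $1-f_v=C_+(r_{vi}-\varepsilon(y_v-t_{vi}))$, we have
$$\min\Big\{C_+,\frac{1-f_v}{r_{vi}}\Big\}=C_+\Big(1-\varepsilon\,\frac{\max\{0,y_v-t_{vi}\}}{r_{vi}}\Big).\tag{4.4}$$

Let leaf $(v,i)$ supply the current (4.4), let each drain draw $C_-$, and let the anchor draw $C_+(1-\varepsilon J)$. By the definitions of $g$ and $y$, Kirchhoff's law holds at every vertex of $T$. Extend $f$ to the leaves by Ohm's law. We check the leaves in turn.

- If $y_v<t_{vi}$, leaf $(v,i)$ has current $C_+$ and potential less than 1. If $y_v>t_{vi}$, it has potential 1 and current less than $C_+$.
- The potential of the drain at $v$ tends to $g_v-\rho\gamma$ as $\varepsilon\to0$. This exceeds $-1$ by (4.1).
- The anchor has potential $1+C_+(\varepsilon\varphi-1)-C_+(1-\varepsilon J)=-1$. Its current tends to 1, whereas $C_-\to\gamma>1$.

Thus for small $\varepsilon$ each pattern, together with all the drains, is a strict state. Given $m\ge32$, take $d=\lfloor(\log_2m-3)/2\rfloor$. Lemma 4.5 and Remark 3.3 give a tree with $m$ training vertices and
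$$\nu(\mathbf R^2_{>0})\ge2^{d^2-1}=m^{(1/4-o(1))\log_2m}.\qquad\square$$

## 5 SVM on General Graphs

### 5.1 Complementarity Problems Near the Identity

Let $A$ be a symmetric positive definite $n\times n$ matrix. The linear complementarity problem
$$z=As+q,\qquad s,z\ge0,\qquad s^\top z=0$$
has a unique solution, which depends continuously on $(A,q)$ [6]. Put $y=s-z$. Call $S\subseteq\{1,\dots,n\}$ *strict for $(A,q)$* if $y$ is positive on $S$ and negative elsewhere.

Murty [14] showed that a line of vectors $q$ can meet all $2^n$ such sets. We need this for a matrix arbitrarily close to the identity. The proof adds one weakly coupled variable at a time, as Mairal and Yu [11] do for the lasso. It doubles the count by folding with an absolute value, as in [12].

**Lemma 5.1.** *For all $n\ge1$ and $\delta>0$ there are $a,b\in\mathbf R^n$ and a symmetric positive definite matrix $A$ such that $A\mathbf 1=\mathbf 1$, all entries of $A-I$ have absolute value less than $\delta$, and every $S\subseteq\{1,\dots,n\}$ is strict for $(A,a+\theta b)$ for some $\theta\in\mathbf R$.*

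*Proof.* We first drop the condition $A\mathbf 1=\mathbf 1$ and prove a stronger property by induction. For each $S\subseteq\{1,\dots,n-1\}$, there is a compact interval of $\theta$ on which $y_1,\dots,y_{n-1}$ have the signs prescribed by $S$, while $y_n$ takes both signs. For $n=1$, take $A=1$, $a=0$, $b=-1$, so that $y_1=\theta$.

Assume the property for $n$. By continuity, for a small $\kappa>0$ and each $S\subseteq\{1,\dots,n\}$ there is a compact interval $I_S$ on which $S$ is strict and $|y_n|-\kappa$ takes both signs. Let $v$ be the last column of $A+I$. Then
$$|y_n|=s_n+z_n=v^\top s+a_n+\theta b_n .$$
Define
$$A'=\begin{pmatrix}A&\varepsilon v\\ \varepsilon v^\top&1\end{pmatrix},\qquad a'=\begin{pmatrix}a\\ \varepsilon(a_n-\kappa)\end{pmatrix},\qquad b'=\begin{pmatrix}b\\ \varepsilon b_n\end{pmatrix}.$$
For small $\varepsilon>0$, the matrix $A'$ is positive definite and within $\delta$ of the identity. As $\varepsilon\to0$, the first $n$ coordinates of the new solution $(s',z')$ converge to $(s,z)$, uniformly on each $I_S$. The last equation gives
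$$y'_{n+1}/\varepsilon=\kappa-\sum_{i\le n}v_is'_i-a_n-\theta b_n\ \longrightarrow\ \kappa-|y_n| .$$
So for small $\varepsilon$ the intervals $I_S$ establish the property for $n+1$.

It remains to normalize $A$. The map $x\mapsto\operatorname{diag}(x)Ax$ has derivative $2I$ at $A=I$, $x=\mathbf 1$. By the implicit function theorem, for $A$ close to $I$ there is a positive diagonal matrix $G$ close to $I$ with $GAG\mathbf 1=\mathbf 1$. Replacing $(A,a,b)$ by $(GAG,Ga,Gb)$ replaces $(s,z)$ by $(G^{-1}s,Gz)$, and so preserves strict sets. Starting from a sufficiently small $\delta$, we obtain the lemma. □

### 5.2 Proof of Theorem 3.2 (iv)

The upper bound holds because states are subsets of $X$. For the lower bound, put $n=m-2$ and apply Lemma 5.1 with $\delta=1/(4n)$. The symmetric matrix
$$M_0=A-\frac3{4n}\mathbf 1\mathbf 1^\top$$
has negative off-diagonal entries and row sums $1/4$, so it is positive definite.

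A solution $(s,z)$ for $(A,q)$ is also a solution for $(M_0,q+\tau\mathbf 1)$ with $\tau=\frac3{4n}\mathbf 1^\top s$. Hence for each $S\subseteq\{1,\dots,n\}$ we can fix $(\theta,\tau)$ such that $S$ is strict for $(M_0,a+\theta b+\tau\mathbf 1)$. Subtracting a multiple of $\mathbf 1$ from $b$ and adjusting each $\tau$, we may assume $\mathbf 1^\top b=0$.

For small $\varepsilon>0$, put
$$\pi=\frac1n\mathbf 1-\varepsilon b,\qquad M=M_0+\frac12\operatorname{diag}\Big(\frac{3n}4\varepsilon b-\varepsilon^2a\Big),$$
so that $\mathbf 1^\top\pi=1$. The network has positive vertices $1,\dots,n$ and negative vertices $n+1,n+2$. Its conductances are as follows, for distinct $i,j\le n$.

| edge | conductance | limit as $\varepsilon\to0$ |
|---|---|---|
| $\{i,n+1\}$ | $(M\mathbf 1)_i$ | $1/4$ |
| $\{i,n+2\}$ | $n\pi_i/2$ | $1/2$ |
| $\{i,j\}$ | $-M_{ij}-n\pi_i\pi_j/2$ | $1/(4n)-A_{ij}$ |

All of them are positive for small $\varepsilon$.

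Fix $S$ and its pair $(\theta,\tau)$. For small $\varepsilon$, the set $S$ remains strict for $(M,a+\theta b+\tau\mathbf 1)$. Let $(\hat s,\hat z)$ be the solution of this problem, and set
$$C_-=\frac{3n}4+\varepsilon\theta,\qquad C_+=\frac12+\frac{C_-}n+\varepsilon^2\tau,$$
$$f_i=1-\varepsilon^2\hat s_i\quad(i\le n),\qquad f_{n+1}=-1,\qquad f_{n+2}=\sum_{i\le n}\pi_if_i-\frac{2C_-}n .$$
Then $(Lf)_{n+2}=-C_-$. For $i\le n$, substituting the value of $f_{n+2}$ gives
$$\begin{aligned}(Lf)_i&=(M\mathbf 1)_i(f_i+1)-\sum_{j\le n,\ j\ne i}M_{ij}(f_i-f_j)+C_-\pi_i\\&=\big(M(2\cdot\mathbf 1-\varepsilon^2\hat s)+C_-\pi\big)_i .\end{aligned}$$
By the choice of $M$, $\pi$ and $C$,
$$C_+\mathbf 1-2M\mathbf 1-C_-\pi=\varepsilon^2(a+\theta b+\tau\mathbf 1).$$
Therefore the quantities in (3.1) are $s_i=\varepsilon^2\hat s_i$ and $z_i=\varepsilon^2\hat z_i$ for $i\le n$.

As $\varepsilon\to0$, we have $f_{n+2}\to-1/2>-1$. The current leaving at $n+1$ tends to $n/2$, whereas $C_-\to3n/4$. Hence $S\cup\{n+2\}$ is a strict state at $C$ for all small $\varepsilon$. The network does not depend on $S$, so a single small $\varepsilon$ gives $2^n=2^{m-2}$ states. This completes the proof of Theorem 3.2. □
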